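# The possible convergence rates of weighted SDP central paths without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu and Monteiro studied the weighted central paths defined by $X^{1/2}SX^{1/2}=\nu W$, for $W$ in a fixed cone around the identity. They proved that under strict complementarity each path converges as $\Theta(\nu)$ or as $\Theta(\sqrt\nu)$, and that a linear condition on $W$ decides which. We determine what becomes of this dichotomy for semidefinite programs that have a complementary primal-dual solution but no strictly complementary one. Each path then approaches the primal-dual optimal set as $\Theta(\nu^{\delta(W)})$. The possible ranges of $\delta$ are exactly $\{1/2\}$, $\{1/4,1/2\}$, and the nonempty finite sets $R$ of positive rationals with $\max R\le\min\{1/3,\,2\min R\}$. The largest number of rates of one problem of order $n$ is $2^{\Theta(n)}$, even when the optimal solution is unique. For the primal path alone, the largest number is exactly $2^{d-1}+1$, where $d$ is the rank by which strict complementarity fails. It is exactly $2^d$ if distance is measured to the limit of the path. Finally, among weights that are scalar on each block of a block diagonal problem, the fast ones can be defined by an arbitrary homogeneous polynomial equation, and it is NP-hard to decide whether one of these weights improves on the central path.

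**Key words:** Weighted central path, convergence rate, strict complementarity, error bound, semidefinite programming.

**AMS subject classification:** 90C22, 90C51, 14P10

## 1 Introduction

Given $C\in\mathcal S^n$, $b\in\Re^m$ and a linear map $\mathcal A:\mathcal S^n\to\Re^m$, consider the pair of semidefinite programs (SDPs)

$$(P)\quad \min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad (D)\quad\max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\}.$$

Fix residuals $\Delta b$ and $\Delta C$. The weighted central path with weight $W\succ0$ consists of the solutions, for $\nu\in(0,1]$, of

$$\mathcal AX=b+\nu\Delta b,\qquad \mathcal A^*y+S=C+\nu\Delta C,\qquad X^{1/2}SX^{1/2}=\nu W,\qquad X,S\succ0. \tag{1}$$

The subject of this paper is how the speed of convergence of this path, as $\nu\downarrow0$, depends on $W$.

The answer is known when there is a strictly complementary solution. The central path then converges as $\mathcal O(\nu)$ (Luo, Sturm and Zhang [11]), and so do the weighted paths of the map $(XS+SX)/2$ (Preiß and Stoer [15]). For system (1), Lu and Monteiro [10, Corollary 4.3 and Theorem 4.8] found two types of behavior. The rate is $\Theta(\nu)$ if the off-diagonal block $W_{BN}$ with respect to the optimal partition vanishes, and $\Theta(\sqrt\nu)$ otherwise. The primal path by itself also has one of these two rates [10, Theorems 4.1 and 4.4]. The same block $W_{BN}$ appears in their error bound and in their criterion for superlinear convergence. Chua [4] obtained related results for Cholesky-based paths. Lu and Monteiro single out the removal or relaxation of strict complementarity as a difficult problem [10, Section 2].

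Without strict complementarity, the central path still converges, to a maximally complementary solution [7, 8]. Its rate was analyzed for a special class of problems by da Cruz Neto, Ferreira and Monteiro [5]. Sturm's error bound [18] explains why convergence can be very slow, and Sremac, Woerdeman and Wolkowicz [17] relate the decay of eigenvalues along a path to the singularity degree. Basu and Mohammad-Nezhad [1, 2] bound the worst-case rate of the central path and the power of $\nu$ needed to make it analytic. Recently, Mohammad-Nezhad, Sampourmahani and Terlaky [12] proved that one such power serves for all weighted paths of the map $(XS+SX)/2$ with weights near the identity. To our knowledge, no earlier work determines which rates, or how many, can coexist in a single problem.

We address these questions for problems with a complementary solution but no strictly complementary one, and for the cone of weights used in [10]. One feature of the dichotomy survives. When distance is measured to the optimal set, the exponents of two paths differ by a factor of at most two. Below $1/3$, rationality and finiteness are the only other restrictions, and Theorem 4.1 lists all possible sets of exponents. The other features are lost. Theorem 5.1 shows that the two types of behavior become exponentially many, and gives the exact maximum for the primal path. Theorem 6.1 shows that, among blockwise scalar weights, any homogeneous polynomial equation can take the place of $W_{BN}=0$. In particular, the central path need not be the fastest. All our examples are strictly feasible and have $\Delta b=0$ and $\Delta C=0$.

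Several tools come from earlier work. Chains of $2\times2$ minors are a standard source of small exponents (see [18]). The midpoint property in Lemma 3.2 is that of Reznick's mediated sets [16]. The last step of Lemma 3.3 is the estimate of Monteiro and Tsuchiya [13], in the form given in [10, Lemmas 3.8 and 3.9].

Section 2 states the assumptions and defines the rates. Section 3 proves the auxiliary results behind our upper bounds. Sections 4, 5 and 6 contain the three theorems, and Section 7 lists what remains open.

### 1.1 Notation

We write $\mathcal S^n$ for the symmetric matrices of order $n$ and $X\bullet Y=\operatorname{tr}(X^TY)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For functions of $\nu$ whose values are nonnegative numbers or positive semidefinite matrices, $F\asymp G$ means that $K^{-1}G\preceq F\preceq KG$ for some $K>0$ and all small $\nu>0$. Constants in $\asymp$ and $\mathcal O(\cdot)$ may depend on the data and on $W$. For positive definite matrices, $\asymp$ is preserved by inverses, square roots and principal minors.

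## 2 Preliminaries

This section fixes the setting, defines the convergence rates, and gives a lemma for reading off the size of a path in examples.

Let $\mathcal F_P^*$ and $\mathcal F_D^*$ be the sets of optimal $X$ and optimal $S$. Our assumptions are as follows.

**A.1** The map $\mathcal A$ is onto.

**A.2** There are feasible $X^*$ and $(S^*,y^*)$ with $X^*\bullet S^*=0$.

**A.3** $\Delta b=\mathcal AX^0-b$ and $\Delta C=\mathcal A^*y^0+S^0-C$ for some $y^0$ and some $X^0,S^0\succ0$.

**A.4** The *defect* $d\equiv n-\max\{\operatorname{rank}X+\operatorname{rank}S: X\in\mathcal F_P^*,\ S\in\mathcal F_D^*\}$ is positive.

An *instance* is a tuple $(\mathcal A,b,C,\Delta b,\Delta C)$ satisfying A.1–A.4. The case $d=0$ is the one treated in [10]. As there, a *weight* is an element of

$$\mathcal W\equiv\{W\succ0:\ \|W-\lambda I\|<\lambda/\sqrt2\ \text{ for some }\lambda>0\}.$$

**Proposition 2.1** *Under A.1–A.3, system (1) has a unique solution for each $W\in\mathcal W$ and $\nu\in(0,1]$.*

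This follows from Theorem 1(b) of Monteiro and Zanjácomo [14]. The derivation is in [10, Proposition 2.1], and it does not use strictness of the complementary solution. We denote the matrices in the solution by $X_W(\nu)$ and $S_W(\nu)$, and usually omit the subscript. We ignore $y$, which is an affine function of $(S,\nu)$.

The path is semialgebraic in $\nu$. A bounded semialgebraic function is given near $0$ by a convergent Puiseux series, that is, a power series in $\nu^{1/k}$ for some positive integer $k$ (see [3]). In particular it has a limit.

**Lemma 2.2** *Assume A.1–A.3, and let $W,W'\in\mathcal W$.*

*i) The path converges to an optimal pair $(X(0),S(0))$, and $S(\nu)\asymp\nu X(\nu)^{-1}$.*

*ii) $X_W(s\nu)\asymp X_{W'}(\nu)$ for every fixed $s>0$.*

*iii) Suppose that $X(\nu)\asymp\operatorname{diag}(\nu^{a_i})$, and put $B=\{i:a_i=0\}$ and $N=\{i:a_i=1\}$. Then every matrix in $\mathcal F_P^*$ vanishes outside $B\times B$, every matrix in $\mathcal F_D^*$ vanishes outside $N\times N$, and $d=n-|B|-|N|$.*

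*Proof.* Take any optimal pair $(X^*,S^*)$. Let $\bar X(\nu)=(1-\nu)X^*+\nu X^0$ and $\bar S(\mu)=(1-\mu)S^*+\mu S^0$. Since $X_W(\nu)-\bar X(\nu)\in\ker\mathcal A$ and $S_{W'}(\mu)-\bar S(\mu)\in\operatorname{Im}\mathcal A^*$,

$$X_W(\nu)\bullet S_{W'}(\mu)=X_W(\nu)\bullet\bar S(\mu)+\bar X(\nu)\bullet S_{W'}(\mu)-\bar X(\nu)\bullet\bar S(\mu). \tag{2}$$

For $W'=W$ and $\mu=\nu$, the left side and the last term are $\mathcal O(\nu)$. As in [10, Lemma 2.2], it follows that the path is bounded and that

$$X(\nu)\bullet S^*=\mathcal O(\nu),\qquad X^*\bullet S(\nu)=\mathcal O(\nu). \tag{3}$$

The limit is feasible and complementary, and $S=\nu X^{-1/2}WX^{-1/2}$. This proves i).

By (2) and (3), $X_W(s\nu)\bullet S_{W'}(\nu)=\mathcal O(\nu)$. Now use i) and the inequality

$$Y\preceq(Y\bullet X^{-1})X\qquad(Y\succeq0,\ X\succ0). \tag{4}$$

They give $X_W(s\nu)\preceq KX_{W'}(\nu)$, and ii) follows by symmetry.

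In the same way, (3) and (4) give $X^*\preceq KX(\nu)$ and $S^*\preceq KS(\nu)$. Under the hypothesis of iii), $X(0)$ is positive definite on $B\times B$ and zero elsewhere, and the same holds for $S(0)$ and $N$. Letting $\nu\downarrow0$ proves iii). ∎

By A.4, no optimal matrix is positive definite. Hence there are positive rationals $\delta_P(W)$ and $\rho_P(W)$ with

$$\operatorname{dist}(X(\nu),\mathcal F_P^*)\asymp\nu^{\delta_P(W)},\qquad \|X(\nu)-X(0)\|\asymp\nu^{\rho_P(W)}.$$

Define $\delta_D$ and $\rho_D$ from $S(\nu)$ in the same way. The rates of the primal-dual path are

$$\delta\equiv\min\{\delta_P,\delta_D\},\qquad\rho\equiv\min\{\rho_P,\rho_D\}.$$

Clearly $\rho_P\le\delta_P$, with equality if $(P)$ has a unique solution. If both problems have unique solutions, then $\rho=\delta$.

Our examples have the form

$$\min\Big\{c^T\xi:\ G(\xi)\equiv G_0+\sum_k\xi_kG_k\succeq0\Big\}, \tag{5}$$

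with linearly independent $G_1,G_2,\ldots$. We may regard (5) as $(P)$, with $X=G(\xi)$, or as $(D)$, with $S=G(\xi)$. In either case the other matrix $Z$ of the pair is subject to one equation $G_k\bullet Z=c_k$ for each variable. We call it *the equation of $\xi_k$*.

**Lemma 2.3** *Suppose that (5) attains the optimal value $0$, and that numbers $\theta_i\in[0,1]$ satisfy the following for small $\nu>0$.*

*a) $G_{ii}(\xi)=\mathcal O(\nu^{\theta_i})$ uniformly over feasible $\xi$ with $c^T\xi\le\nu$.*

*b) There are points $\hat\xi(\nu)$ with $c^T\hat\xi(\nu)=\mathcal O(\nu)$ and $G(\hat\xi(\nu))\asymp\operatorname{diag}(\nu^{\theta_i})$.*

*Then both problems are strictly feasible, so A.1–A.3 hold with $\Delta b=0$ and $\Delta C=0$. Along every corresponding weighted path,*

$$G(\xi)\asymp\operatorname{diag}(\nu^{\theta_i}),\qquad Z\asymp\operatorname{diag}(\nu^{1-\theta_i}).$$

*Proof.* Problem (5) is strictly feasible by b). Its optimal set is nonempty and bounded by a), so its dual is strictly feasible too. Along the path, $c^T\xi+G_0\bullet Z=\nu\operatorname{tr}W$. Both terms are nonnegative because the optimal value is $0$, so both are $\mathcal O(\nu)$. Now a) gives the upper bound on $G(\xi)$. Moreover, $G(\hat\xi)\bullet Z=c^T\hat\xi+G_0\bullet Z=\mathcal O(\nu)$ and $Z\asymp\nu G(\xi)^{-1}$, so (4) gives the lower bound. ∎

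To verify b) we use the numbers

$$\phi_\theta\equiv\eta^{\theta(1-\theta)}\nu^\theta,\qquad\text{which satisfy}\qquad\phi_\theta=\eta^{s^2}\sqrt{\phi_{\theta-s}\,\phi_{\theta+s}}. \tag{6}$$

Here $\eta>0$ is a small constant. In each example it makes $|G_{ij}|\le\sqrt{G_{ii}G_{jj}}/(2n)$ for all $i\ne j$ and small $\nu$, so that $G$ is comparable to its diagonal.

## 3 Exponents of the weighted central paths

In this section we show that all rates of an instance lie in one lattice, and that $\delta$ is confined to an interval of the form $[a/2,a]$. The first step is to find a scaling that replaces the optimal partition.

**Lemma 3.1** *After an orthogonal change of basis, there are rationals $a_1,\ldots,a_n\in[0,1]$ such that $X(\nu)\asymp\operatorname{diag}(\nu^{a_i})$ for every weight.*

*Proof.* By Lemma 2.2 ii), it suffices to treat one weight. For $v\neq0$, define $a(v)$ by $v^TX(\nu)v\asymp\nu^{a(v)}$. It lies in $[0,1]$ because $X$ and $\nu X^{-1}$ are bounded. The sets $\{v:v^TX(\nu)v=\mathcal O(\nu^\theta)\}$ form a chain of subspaces. Choose an orthonormal basis $(e_i)$ that contains a basis of each of them, and let

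$$a_i=a(e_i),\qquad D(\nu)=\operatorname{diag}(\nu^{a_i/2}).$$

The matrix $D(\nu)^{-1}X(\nu)D(\nu)^{-1}$ is bounded, so it has a limit $X_0\succeq0$. A nonzero $v$ supported on $\{i:a_i=\theta\}$ has $a(v)=\theta$, and thus $v^TX_0v>0$. In other words, $\ker X_0$ contains no eigenvector of $D(2)$.

On the other hand, $X(2\nu)\asymp X(\nu)$ shows that $D(2)X_0D(2)$ and $X_0$ have the same kernel. This kernel is therefore invariant under $D(2)$, and it would contain an eigenvector if it were nonzero. Hence $X_0\succ0$. ∎

The cone $\mathcal W$ is orthogonally invariant, so we work in this basis for the rest of the section. We call the $a_i$ the *exponents* of the instance. Exactly $d$ of them lie in $(0,1)$. With $U=X^{1/2}$ and $D=D(\nu)$, put

$$\tilde X=D^{-1}XD^{-1},\qquad\tilde S=DSD/\nu,\qquad\tilde U=UD^{-1}.$$

These matrices satisfy

$$\tilde U^T\tilde U=\tilde X,\qquad\tilde U\tilde S\tilde U^T=W, \tag{7}$$

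and they converge to nonsingular limits $X_0,S_0,U_0$.

**Lemma 3.2** *Every exponent in $(0,1)$ is the midpoint of two distinct exponents. The exponents have a common denominator $q\le2^d$.*

*Proof.* Apply (2) to $X(s\nu)\bullet S(\nu)$, divide by $\nu$, and let $\nu\downarrow0$. By (3), the quotients $X(\nu)\bullet S^*/\nu$ and $X^*\bullet S(\nu)/\nu$ converge. So the right side tends to an affine function of $s$. The left side tends to

$$\sum_{i,j}(X_0)_{ij}(S_0)_{ij}\,s^{(a_i+a_j)/2}.$$

If $\theta\in(0,1)$ is an exponent, the coefficient of $s^\theta$ must vanish. The pairs with $a_i=a_j=\theta$ contribute the inner product of two positive definite matrices. Hence $\theta=(a_i+a_j)/2$ for some $a_i\neq a_j$.

Choose one such representation for each of the $k\le d$ distinct exponents in $(0,1)$. The vector $\vartheta$ of these exponents satisfies $(2I-P)\vartheta=\beta$, where $P$ and $\beta$ have entries in $\{0,1\}$. The matrix $P/2$ describes a random walk that stops at $0$ or $1$. From any state, at most $k$ upward moves reach $1$, so $P/2$ has spectral radius less than $1$. Therefore the integer

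$$q\equiv\det(2I-P)=2^k\exp\Big(-\sum_{j\ge1}\frac{\operatorname{tr}\big((P/2)^j\big)}{j}\Big)$$

lies in $(0,2^k]$. By Cramer's rule, $q\vartheta$ is integral. ∎

**Lemma 3.3** *Let $q$ be a common denominator of the exponents, and let $\Lambda\equiv\frac1{2q}\mathbb Z$. For every weight, the Puiseux series of $X(\nu)$ and $S(\nu)$ contain only powers in $\Lambda$.*

*Proof.* For a series $F$, let $F^\sharp$ be the sum of its terms with powers outside $\Lambda$. This operation commutes with multiplication by $D^{\pm1}$ and by $\nu^{\pm1}$.

Suppose that $(\tilde U^\sharp,\tilde X^\sharp,\tilde S^\sharp)\ne0$, and let $\nu^\gamma(U_1,X_1,S_1)$ be its leading term. A product of terms with total power $\gamma$ has one factor of power $\gamma$, and its other factors are constant. Thus (7) gives

$$X_1=U_1^TU_0+U_0^TU_1,\qquad U_1S_0U_0^T+U_0S_1U_0^T+U_0S_0U_1^T=0.$$

With $M=U_1U_0^{-1}$ and $H=M+M^T$, these equations read

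$$U_0^{-T}X_1U_0^{-1}=H,\qquad U_0S_1U_0^T=-(MW+WM^T). \tag{8}$$

The linear equations in (1) give $X^\sharp\in\ker\mathcal A$ and $S^\sharp\in\operatorname{Im}\mathcal A^*$. Hence $\tilde X^\sharp\bullet\tilde S^\sharp=0$, and so $X_1\bullet S_1=0$.

Next, $M$ is the limit of $\nu^{-\gamma}U^\sharp U^{-1}$, where $U^\sharp$ is symmetric and $U\succ0$. It follows that $\operatorname{tr}(M^2)\ge0$, that is, $\|H\|_F^2\ge2\|M\|_F^2$. Taking $\lambda$ as in the definition of $\mathcal W$, we obtain

$$0=H\bullet(MW+WM^T)\ge\big(\lambda-\sqrt2\,\|W-\lambda I\|\big)\|H\|_F^2.$$

So $H=0$ and $M=0$. By (8), $(U_1,X_1,S_1)=0$, a contradiction. ∎

Let $a_P$ be the least positive $a_i$, let $a_D$ be the least positive $1-a_i$, and let $a\equiv\min\{a_P,a_D\}$.

**Proposition 3.4** *We have $a_P,a_D\le1/2$, and either $a=1/2$ or $a\le1/3$. For every weight, all six rates defined in Section 2 belong to $\Lambda\cap(0,1/2]$, and*

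$$\delta_P\in[a_P/2,a_P],\qquad\delta_D\in[a_D/2,a_D],\qquad\delta\in[a/2,a].$$

*Proof.* By Lemma 3.2, $a_P$ is the midpoint of $0$ and another exponent. Thus $2a_P$ is an exponent and $a_P\le1/2$. Likewise $1-2a_D$ is an exponent and $a_D\le1/2$. If $a=a_P<1/2$, the exponent $2a$ is less than $1$, so $2a\le1-a_D\le1-a$. The case $a=a_D<1/2$ is symmetric.

Let $X'$ be $X(\nu)$ with its $B\times B$ block set to zero. By Lemmas 3.1 and 3.3, $\|X'\|\asymp\nu^r$ for some $r\in\Lambda\cap[a_P/2,a_P]$. By Lemma 2.2 iii), $\operatorname{dist}(X,\mathcal F_P^*)$ is at least a constant times $\|X'\|$.

Conversely, $\mathcal A(X-X')-b=\mathcal O(\nu^r)$. So $X-X'$ is within $\mathcal O(\nu^r)$ of a point $Y$ of the affine space of solutions of $\mathcal AY=b$ supported on $B\times B$. This space is nonempty because it contains $X(0)$. For small $\nu$ we have $Y\succeq0$. Since $Y\bullet S(0)=0$, the matrix $Y$ is optimal. Hence $\delta_P=r$.

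The dual statement is proved in the same way. The remaining claims follow from Lemma 3.3 and the definitions. ∎

## 4 Possible sets of convergence rates

Under strict complementarity, the set of rates is contained in $\{1/2,1\}$. In this section we identify the sets that occur in all other cases. The proof of the following theorem is completed at the end of the section.

**Theorem 4.1** *A set $R$ equals $\{\delta(W):W\in\mathcal W\}$ for some instance if and only if one of the following holds:*

*i) $R=\{1/2\}$ or $R=\{1/4,1/2\}$;*

*ii) $R$ is a nonempty finite set of positive rationals with $\max R\le1/3$ and $\max R\le2\min R$.*

*Each such $R$ is realized by a strictly feasible instance with $\Delta b=0$, $\Delta C=0$ and unique primal and dual solutions. For that instance, $\rho=\delta$.*

Let $R$ satisfy i) or ii). Put $a=\max R$ and $R'=R\setminus\{a\}$, and let $L$ be a common denominator of $R$. Define $\Gamma=\{a,\ a+1/L,\ \ldots,\ 1-a\}$. Write each $\theta\in\Gamma$ as the midpoint of

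$$(\theta^-,\theta^+)=\begin{cases}(0,\,2a)&\text{if }\theta=a,\\(1-2a,\,1)&\text{if }\theta=1-a,\\(\theta-1/L,\ \theta+1/L)&\text{otherwise.}\end{cases}$$

The first two rules agree when $a=1/2$. The conditions on $R$ ensure that $\theta^\pm\in\Gamma\cup\{0,1\}$ and that $2r\in\Gamma$ for all $r\in R'$.

We define $(P)$ in the form (5). The rows of $X$ are labelled by $\Gamma\cup\{0,1\}$ and by two further labels $r',r''$ for each $r\in R'$. The label $1$ comes last. The entries are

$$\begin{aligned}&X_{00}=1,\qquad X_{11}=u_1,\qquad X_{\theta\theta}=X_{\theta^-\theta^+}=u_\theta&&(\theta\in\Gamma),\\&X_{r'r'}=1,\qquad X_{r'r''}=x_r,\qquad X_{r''r''}=u_{2r}&&(r\in R'),\\&X_{i1}=p_i&&(i\ne1,\ i\neq1-2a).\end{aligned}\tag{9}$$

All entries not determined by (9) and symmetry are zero. The variables are $u,x,p$, and the objective is $u_1$. Each $x_r$ supplies the rate $r$. The variables $p_i$ force zeros in $S$, which prevents the dual path from supplying unwanted rates.

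**Lemma 4.2** *Problem (9) and its dual are strictly feasible and have unique solutions $X^*$ and $S^*$. Along every weighted path, $X$ is comparable to its diagonal, $u_\theta\asymp\nu^\theta$, and*

$$\|X-X^*\|+\|S-S^*\|\asymp\nu^a+\sum_{r\in R'}|x_r|.$$

*Proof.* Consider a feasible point with $u_1\le\nu$, and put $u_0=1$ and $m_\theta=u_\theta/\nu^\theta$. Then $m_0=1$, $m_1\le1$, and $m_\theta^2\le m_{\theta^-}m_{\theta^+}$ for $\theta\in\Gamma$. If $\max m_\theta>1$, the largest $\theta$ attaining the maximum violates this inequality. So $u_\theta\le\nu^\theta$, which is condition a) of Lemma 2.3. It also shows that the only optimal point has all variables equal to zero. Condition b) holds with $u_\theta=\phi_\theta$, $x=0$ and $p=0$, by (6).

The equations of $u_1$, $p_i$ and $x_r$ are

$$S_{11}=1,\qquad S_{i1}=0\quad(i\ne1,\ 1-2a),\qquad S_{r'r''}=0. \tag{10}$$

Since $N=\{1\}$, Lemma 2.2 iii) and (10) show that $S^*$ is unique.

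Every diagonal entry of $S$ other than $S_{11}$ is $\mathcal O(\nu^a)$, and the one labelled $1-a$ has exactly this order. The one labelled $1-2a$ has order $\nu^{2a}$, so $S_{1-2a,1}=\mathcal O(\nu^a)$. With (10), this gives $\|S-S^*\|\asymp\nu^a$. Finally, all the variables $u_\theta$ and $p_i$ are $\mathcal O(\nu^a)$. ∎

It remains to find the order of $x_r$ for every weight, including those for which its leading term cancels. For a positive definite matrix $A$, let $\hat A$ be the Schur complement of its last diagonal entry.

**Lemma 4.3** *For every $W\in\mathcal W$ and $r\in R'$,*

$$|x_r|\asymp\nu^r\,\big|\hat W_{r'r''}+\mathcal O(\nu^{a/2})\big|.$$

*Proof.* Let $Y$ be $X$ without its last row and column, and let $[V\ \ \pi]$ be $U=X^{1/2}$ without its last row. Then $\|\pi\|^2\le u_1=\mathcal O(\nu)$ and $Y=V^2+\pi\pi^T$. Monotonicity of the square root gives $V\preceq Y^{1/2}\preceq V+\|\pi\|I$. By Lemma 4.2, $Y^{-1/2}=\mathcal O(\nu^{-(1-a)/2})$. Hence

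$$Q\equiv Y^{-1/2}[V\ \ \pi]=[I\ \ 0]+\mathcal O(\nu^{a/2}).$$

The leading block of the identity $\nu S^{-1}=UW^{-1}U$ is $\nu\hat S^{-1}=Y^{1/2}QW^{-1}Q^TY^{1/2}$. Therefore

$$Y^{1/2}\hat SY^{1/2}=\nu\,(QW^{-1}Q^T)^{-1}=\nu\big(\hat W+\mathcal O(\nu^{a/2})\big). \tag{11}$$

The matrix $Y$ is block diagonal, and $\{r',r''\}$ is one of its blocks. Let $E\asymp\operatorname{diag}(1,\nu^r)$ be the square root of this block. By (10), the corresponding block of $\hat S$ is

$$\operatorname{diag}(S_{r'r'},S_{r''r''})\asymp\operatorname{diag}(\nu,\nu^{1-2r}).$$

So the $(r',r'')$ entry on the left of (11) equals $E_{12}(E_{11}S_{r'r'}+E_{22}S_{r''r''})$, where the factor in parentheses has order $\nu^{1-r}$. Since $x_r=E_{12}(E_{11}+E_{22})$, we have $|x_r|\asymp|E_{12}|$. The lemma follows. ∎

*Proof of Theorem 4.1.* For necessity, apply Proposition 3.4. If its number $a$ is at most $1/3$, then ii) holds. Otherwise the exponents are $0$, $1/2$ and $1$. We may then take $q=2$, so $R\subseteq\{1/4,1/2\}$. The set $\{1/4\}$ falls under ii), and the other two possibilities are i).

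For sufficiency, use (9). For $r\in R'$ we have $r+a/2\ge a$. By Lemma 4.3, $|x_r|\asymp\nu^r$ if $\hat W_{r'r''}\ne0$, and $x_r=\mathcal O(\nu^a)$ otherwise. Lemma 4.2 now gives

$$\delta(W)=\rho(W)=\min\big(\{a\}\cup\{r\in R':\hat W_{r'r''}\ne0\}\big).$$

This value always lies in $R$. It equals $a$ at $W=I$, and it equals $r$ after a small symmetric perturbation of the $(r',r'')$ entry of $I$. ∎

## 5 Number of convergence rates

The construction (9) spends at least two rows on each additional rate. In this section we show that the number of rates can be exponential in the order of the matrices.

**Theorem 5.1** *The following statements hold.*

*i) For an instance of defect $d$, each of $\delta$ and $\delta_P$ takes at most $2^{d-1}+1$ values on $\mathcal W$, and each of $\rho$ and $\rho_P$ takes at most $2^d$ values.*

*ii) For every $k\ge4$ there is an instance of order $5k-7$, with unique primal and dual solutions, for which $\rho=\delta$ takes each of the $2^{k-3}+1$ values in $2^{-k}\mathbb Z\cap[1/8,1/4]$ at a diagonal weight.*

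*iii) For every $d\ge1$, each of the bounds in i) for $\delta_P$ and $\rho_P$ is attained by an instance of defect $d$ and order $\mathcal O(d)$. The instance for $\delta_P$ has a unique primal solution.*

*The instances in ii) and iii) are strictly feasible and have $\Delta b=0$ and $\Delta C=0$. The stated rates occur in every neighborhood of $W=I$.*

The idea is to make the slowest entry of $X$ a product of factors, each of which can be turned from a constant into a power of $\nu$ by one parameter of the weight.

We now regard (5) as $(D)$, with $S=G(\xi)$ block diagonal. If $W$ has the same block structure, so does $X(\nu)$. Indeed, conjugation by any matrix $\operatorname{diag}(\pm I,\ldots,\pm I)$ preserves (1), whose solution is unique. If a block $T$ of $S$ has weight $wI$, the corresponding block of $X$ is $\nu wT^{-1}$.

Off-diagonal entries of $T^{-1}$ are given by the following form of the cofactor expansion (see [9]):

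$$(T^{-1})_{ij}=\frac1{\det T}\sum_{\pi}(-1)^{|\pi|}\Big(\prod_{\{s,t\}\in\pi}T_{st}\Big)\det T^{\pi}. \tag{12}$$

The sum is over simple paths $\pi$ from $i$ to $j$ in the graph of $T$. Here $|\pi|$ is the number of edges, and $T^\pi$ is $T$ with the vertices of $\pi$ deleted. If $T$ is tridiagonal and comparable to its diagonal, then for $i<j$,

$$(T^{-1})_{ij}=(-1)^{j-i}\,\kappa_{ij}\,\frac{T_{i,i+1}\cdots T_{j-1,j}}{T_{ii}\cdots T_{jj}},\qquad\kappa_{ij}\asymp1. \tag{13}$$

We write $\operatorname{Tri}(\text{diagonal};\ \text{superdiagonal})$ for a symmetric tridiagonal matrix, and $l$ for its last index.

Suppose that two consecutive diagonal entries of such a block $T$ equal $h$, which is a variable or the constant $1$. A *switch with input $g$* is an entry $e=z+g$ placed between them. Here $g$ is an affine function of the other variables, and $z$ is a new variable of zero cost. The variable $z$ occurs elsewhere only in two new $1\times1$ blocks, $h+z$ and $h-z$. Giving these blocks the weights $1+w$ and $1-w$ is called *setting the switch to $w$*.

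**Lemma 5.2** *Suppose that $W$ is block diagonal, and that $T$ has weight $I$ and is comparable to its diagonal along the path. Then a switch set to $w$ satisfies $|e|\asymp|wh+g|$.*

*Proof.* If $e=T_{i,i+1}$, the equation of $z$ is

$$\frac{1+w}{h+z}-\frac{1-w}{h-z}+2(T^{-1})_{i,i+1}=0.$$

By (13), it says that $wh-z=\kappa e$, where $\kappa=\kappa_{i,i+1}(1-z^2/h^2)$ is positive and bounded. Substituting $z=e-g$ gives $e=(wh+g)/(1+\kappa)$. ∎

*Proof of Theorem 5.1.* **i)** Take $q\le2^d$ as in Lemma 3.2. The set $\Lambda\cap(0,1/2]$ has $q$ elements, and an interval of length at most $1/4$ contains at most $q/2+1$ points of $\Lambda$. Now apply Proposition 3.4.

**ii)** Minimize $v_1$, with the blocks

$$T=\operatorname{Tri}(1,v_1,h,\ldots,h,v_2;\ \ h,v_2,e_0,e_4,e_5,\ldots,e_k,v_3),$$

$$\begin{bmatrix}v_{j-1}&v_j\\v_j&h\end{bmatrix}\qquad(4\le j\le k), \tag{14}$$

and the $1\times1$ block $v_k$. Here $e_0$ is a switch with input $0$, and $e_j$ is a switch with input $v_j$. Counting the blocks of the switches, the order is $(k+2)+2(k-3)+1+2(k-2)=5k-7$.

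The $2\times2$ minors give $h^2\le v_1$ and $v_j^2\le hv_{j-1}$ for $2\le j\le k$. Also $h\pm z\le2h$ for each switch. This yields condition a) of Lemma 2.3. Condition b) holds with $h=\phi_{1/2}$, $v_j=\phi_{1/2+2^{-j}}$ and all $z=0$. Thus, along every path,

$$h\asymp\nu^{1/2},\qquad h\pm z\asymp\nu^{1/2},\qquad v_j\asymp\nu^{1/2+2^{-j}}. \tag{15}$$

The only dual solution has all variables zero, and $\|S-S^*\|\asymp\nu^{1/2}$. The set $B$ consists of the second index of $T$, and the equation of $v_1$ is $X_{22}=1$. So $X^*$ is unique as well.

Set each switch $e_j$ to a small number $w_j$, and give all other blocks the weight $I$. Then $X$ is block diagonal and $X_{ll}\asymp\nu^{1/4}$. In the block corresponding to $T$, the diagonal entries other than $X_{22}$ and $X_{ll}$ are $\mathcal O(\nu^{1/2})$. The other blocks are $\mathcal O(\nu^{3/8})$. Therefore

$$\|X-X^*\|+\|S-S^*\|\asymp\nu^{1/4}+|X_{2l}|. \tag{16}$$

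By (13), (15) and Lemma 5.2,

$$|X_{2l}|\asymp\frac{\nu\,v_2v_3}{v_1v_2h}\,\frac{|e_0|}h\prod_{j=4}^k\frac{|e_j|}h\asymp\nu^{1/8}\,|w_0|\prod_{j=4}^k\Big|w_j+\frac{v_j}h\Big|,$$

and $v_j/h\asymp\nu^{2^{-j}}$. If $w_0=0$, the rate is $1/4$. Otherwise it is $1/8+\sum_{j\in J}2^{-j}$, where $J=\{j\ge4:w_j=0\}$. Since $J$ can be any subset of $\{4,\ldots,k\}$, this proves ii).

**iii)** Let $e_0$ be a switch with input $0$ and $e_j$ a switch with input $y_j$, now with $h=1$. Put

$$K_j=\begin{bmatrix}y_{j-1}&y_j\\y_j&1\end{bmatrix}.$$

For $\rho_P$ and $d\ge1$, minimize $y_0+y_0'$ with the blocks

$$T=\operatorname{Tri}(y_0,1,\ldots,1,y_0';\ \ y_1,e_0,e_2,\ldots,e_{d+1},y_1),\qquad K_2,\ldots,K_{d+1}. \tag{17}$$

For $\delta_P$ and $d\ge2$, minimize $y_0$ with the blocks

$$T=\operatorname{Tri}(y_0,1,\ldots,1,y_1;\ \ y_1,e_0,e_3,\ldots,e_{d+1},y_2),\qquad K_3,\ldots,K_{d+1}. \tag{18}$$

In both problems $y_j^2\le y_{j-1}$ for $1\le j\le d+1$. Lemma 2.3 applies with the test point $y_j=\phi_{2^{-j}}$, $y_0'=\nu$, $z=0$. Hence $y_j\asymp\nu^{2^{-j}}$ for $0\le j\le d$, and $y_0'\asymp\nu$. Each of $y_1,\ldots,y_d$ occurs exactly once on the diagonal, so the defect is $d$.

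Set the switches to small numbers $w_j$. Give $K_{d+1}$ the weight with diagonal entries $1$ and a small off-diagonal entry $\varepsilon>0$. Give all other blocks the weight $I$.

The variable $y_{d+1}$ is not on the diagonal, so Lemma 2.3 does not bound it from below. We claim that the off-diagonal weight forces $y_{d+1}\asymp t\equiv\nu^{2^{-d-1}}$. This is the effect that produces $\sqrt\nu$ in [10]. Write the block of $X$ corresponding to $K_{d+1}$ as $\nu E^2$, with $E\asymp\operatorname{diag}(1/t,1)$. Let $e_{d+1}=T_{i,i+1}$. The equation of $y_{d+1}$ gives

$$E_{12}(E_{11}+E_{22})=-(T^{-1})_{i,i+1}=\mathcal O(1),$$

so $E_{12}=\mathcal O(t)$. The centrality equation gives

$$\varepsilon=(EK_{d+1}E)_{12}=E_{12}(E_{11}y_d+E_{22})+(E_{11}E_{22}+E_{12}^2)\,y_{d+1}.$$

The first term is $\mathcal O(t)$, and the coefficient of $y_{d+1}$ has order $1/t$. This proves the claim.

In (17), the equations of $y_0$ and $y_0'$ fix $X_{11}=X_{ll}=1$. In (18), $X_{11}=1$ and $B=\{1\}$, so the primal solution is unique. Apart from these fixed entries and $X_{1l}=X_{l1}$, all entries of $X$ are $\mathcal O(\nu^{1/2})$. The diagonal entry corresponding to $y_1$ has exactly this order. By (13) and Lemma 5.2,

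$$|X_{1l}|\asymp|w_0|\prod_{j=2}^{d+1}|w_j+y_j|\quad\text{in (17)},\qquad|X_{1l}|\asymp\nu^{1/4}|w_0|\prod_{j=3}^{d+1}|w_j+y_j|\quad\text{in (18)}.$$

If $w_0=0$, the primal rate is $1/2$ in both problems. Otherwise let $J$ be the set of $j$ with $w_j=0$.

In (17), each nonempty $J$ gives $X_{1l}\to0$ and $\rho_P=\sum_{j\in J}2^{-j}$. So $\rho_P$ takes all $2^d$ values in $2^{-d-1}\mathbb Z\cap(0,1/2]$.

In (18), each $J$ gives $\delta_P=1/4+\sum_{j\in J}2^{-j}$. So $\delta_P$ takes all $2^{d-1}+1$ values in $2^{-d-1}\mathbb Z\cap[1/4,1/2]$.

It remains to treat $\delta_P$ for $d=1$. Let $(P)$ minimize $v$ over

$$X=\operatorname{diag}\left(\begin{bmatrix}1&u\\u&v\end{bmatrix},\begin{bmatrix}1&x\\x&u\end{bmatrix}\right)\succeq0.$$

Its solution is unique. Lemma 2.3 gives $v\asymp\nu$ and $u\asymp\nu^{1/2}$, so $d=1$. The $2\times2$ computation that ends the proof of Lemma 4.3 gives $|x|\asymp|W_{34}|\nu^{1/4}$. Hence the rates $1/4$ and $1/2$ both occur. ∎

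Adding $1\times1$ blocks equal to $h$ does not affect the proof of ii). Consequently, for $n\ge13$, the largest number of primal-dual rates of an instance of order $n$ lies between $2^{\lfloor(n-8)/5\rfloor}$ and $2^n$.

Problem (17) also shows that the factor two of Proposition 3.4 fails for $\rho_P$, and a small change makes the central path the slow one. Let $d\ge2$, and add $1/4$ to the input of every switch except $e_d$. Lemma 2.3 still applies, with $z=-1/4$ in the modified switches. Now $\rho_P(I)=2^{-d}$, while the diagonal weight with $w_0=-1/4$ has $\rho_P=1/2$.

## 6 Weights with fast convergence

Under strict complementarity, the fast weights are those in a linear subspace that contains $I$. In this section we show that no such description holds in general. For a block diagonal problem, call a weight *blockwise scalar* if it is block diagonal and each of its blocks is a multiple of the identity.

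**Theorem 6.1** *Let $f$ be a nonzero real homogeneous polynomial in $p$ variables. There are a number $\epsilon>0$ and a strictly feasible block diagonal instance, with $\Delta b=0$, $\Delta C=0$, unique primal and dual solutions, and $p$ distinguished $1\times1$ blocks, such that the following holds. If $W\in\mathcal W$ is blockwise scalar and has entries $w=(w_1,\ldots,w_p)$ on the distinguished blocks, then*

$$\rho(W)=\delta(W)=\begin{cases}1/4&\text{if }f(w)=0,\\1/4-\epsilon&\text{if }f(w)\neq0.\end{cases}$$

*Proof.* Multiplying $f$ by a power of $w_1$ does not change its positive zeros. So we may assume that its degree is $r=2^{k-3}-1$ for some $k\ge5$. Put $\epsilon=2^{-k}$, so that $r\epsilon=1/8-\epsilon$.

We modify the problem in Theorem 5.1 ii). The variables are $h,v_1,\ldots,v_{k-1}$ and $z_1,\ldots,z_p$, and $v_k$ stands for $z_1+\cdots+z_p$. The objective is $v_1$. The blocks are (14), the distinguished blocks $z_1,\ldots,z_p$, and a block $T$ defined as follows. Start from

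$$\operatorname{Tri}(1,v_1,h,h,v_2;\ \ h,v_2,0,v_3).$$

For each monomial $c\,w_{i_1}\cdots w_{i_r}$ of $f$, join vertices $3$ and $4$ by a new path with $r$ edges. Its edges carry the entries $cz_{i_1},z_{i_2},\ldots,z_{i_r}$, and its $r-1$ new vertices have diagonal entry $h$.

Lemma 2.3 applies as before, with $z_i=\phi_{1/2+\epsilon}/p$ at the test point. The orders of $h$ and $v_j$ are as in (15), and $z_i\asymp h\nu^\epsilon$. The proofs of uniqueness and of (16) are unchanged, with $l=5$.

Consider the equation of $z_i$, divided by $\nu$. The distinguished block contributes $w_i/z_i$. The block $T$ contributes $\mathcal O(1/h)$, because $z_i$ occurs only between vertices with diagonal entry $h$. The last block in (14) contributes a quantity $-\lambda$ that does not depend on $i$. Hence

$$\lambda z_i=w_i+\mathcal O(\nu^\epsilon),\qquad1/\lambda\asymp h\nu^\epsilon.$$

Now apply (12) to $(T^{-1})_{25}$. There is one simple path from $2$ to $5$ for each monomial, and all of them have $r+2$ edges. Deleting such a path $\pi$ leaves vertex $1$ and the new vertices of the other monomials. The number $M$ of the latter does not depend on $\pi$, and

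$$\det T^\pi=h^M\big(1+\mathcal O(\nu^\epsilon)\big),\qquad\det T\asymp v_1v_2h^{M+r+1}.$$

Therefore

$$|X_{25}|\asymp\frac{\nu\,v_2v_3}{v_1v_2h^{r+1}\lambda^r}\,\big|f(w)+\mathcal O(\nu^\epsilon)\big|\asymp\nu^{1/4-\epsilon}\,\big|f(w)+\mathcal O(\nu^\epsilon)\big|.$$

The theorem follows from (16). ∎

**Corollary 6.2** *Given a block diagonal SDP with rational data, it is NP-hard to decide whether some blockwise scalar $W\in\mathcal W$ has $\rho(W)>\rho(I)$. This holds even for strictly feasible problems with unique primal and dual solutions, and with $\Delta b=0$ and $\Delta C=0$.*

*Proof.* Given positive integers $c_1,\ldots,c_p$, it is NP-complete to decide whether $\sum_i\pm c_i=0$ for some choice of signs [6]. Apply Theorem 6.1 to

$$f(w_0,\ldots,w_p)=\sum_{i=1}^p\big(4(w_i-w_0)^2-w_0^2\big)^2+w_0^2\Big(\sum_{i=1}^pc_i(w_i-w_0)\Big)^2.$$

With $k=6$, the construction takes polynomial time. Since $f(1,\ldots,1)\ne0$, the central path has the slower rate. The polynomial $f$ has a positive zero exactly when suitable signs exist. In that case take $w_0=1$, $w_i=1\pm1/2$, and the identity on all other blocks. This matrix satisfies $\|W-I\|=1/2$, so it belongs to $\mathcal W$. ∎

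## 7 Concluding remarks

Without strict complementarity, a change of weight can still at most double the exponent of the distance to the optimal set. However, the maximum number of exponents grows exponentially with the defect, and the fast weights are no longer described by a linear condition.

The weights in Theorem 5.1 ii), Theorem 6.1 and Corollary 6.2 are blockwise scalar, so the corresponding paths satisfy $XS=\nu W$. These three results therefore also hold for the weighted paths of the map $(XS+SX)/2$ studied in [12, 15], which all converge as $\mathcal O(\nu)$ under strict complementarity.

Three questions are not settled here. The maximum number of rates is determined exactly for the primal path, but only up to a constant factor in the exponent for the primal-dual path. Theorem 4.1 classifies the ranges of $\rho$ only when the optimal solution is unique. Finally, Corollary 6.2 concerns blockwise scalar weights, and we do not know the complexity of the same question over all of $\mathcal W$.
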